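# Clustering in Stratified P2P Networks: A Sharp Threshold on Random Acceptance Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stratification model of Gai, Mathieu, Reynier and de Montgolfier, $n$ globally ranked peers with $b$ slots each form the unique stable $b$-matching of an acceptance graph. A complete acceptance graph splits the peers into cliques, and a random one is expected to repair this when $b\ge3$. We determine how far the repair goes.

For every fixed $b\ge3$, there is a constant $0<\kappa_b<\infty$ such that, on $G(n,p)$ with $p\to0$ and $np\to\infty$, a sharp threshold occurs at $p=\kappa_b/\log n$. Below it, one cluster contains almost all peers. Above it, the giant cluster disappears: for $p\sim\lambda/\log n$ with $\lambda>\kappa_b$, the largest cluster has $n^{\kappa_b/\lambda+o(1)}$ peers. These statements hold with high probability. The constant is obtained as a limit, and we do not compute it.

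**Key-words:** P2P, stable matching, stratification, giant component, large deviations, BitTorrent

## 1 Introduction

**Motivation.** Gai, Mathieu, Reynier and de Montgolfier [1] model Tit-for-Tat exchanges as a stable $b$-matching under a global ranking. When all peers know each other, the collaboration graph consists of cliques of size $b+1$, and content cannot leave a clique. An edge count leads them to recommend at least three slots, and their account of BitTorrent's default settings relies on three slots giving connectivity. Later simulations [2] indicate that an Erdős–Rényi acceptance graph lessens the clustering. Neither paper proves that three slots produce a giant cluster, or says how sparse the acceptance graph must be. The fluid limits of [1, 3] describe the mates of one peer and do not answer these questions.

The closest rigorous results that we know concern Mallows permutations with parameter $1-p$. Angel, Holroyd, Hutchcroft and Levy [4] identify them with bipartite stable $1$-matchings, whose cut points have density $e^{-(\pi^2/6+o(1))/p}$. Gladkich and Peled [5] show that the cycle of a given point has expected length of order $\min(p^{-2},n)$. Enright, Meeks, Pettersson and Sylvester [6] find a sharp threshold at $p=\pi^2/(6\log n)$ for balanced cut vertices in the union of a path and a Mallows-permuted path.

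These works use the product structure of the Mallows measure, and we know of no such structure for $b\ge3$. Cut points are also insufficient here, because different clusters can interleave along the ranking.

**Contribution.** All our results are for a fixed number of slots and $p\to0$.

First, we prove that three slots suffice on sparse graphs. For $b\ge3$ and fixed mean degree $d$, one cluster contains a fraction $1-O(1/d)$ of the peers.

Second, we show that no fixed number of slots suffices on denser graphs, and we prove matching bounds. For $b\ge3$, clusters extend over $e^{(\kappa_b+o(1))/p}$ ranks when the network is that large. The giant cluster therefore survives up to $d\sim\kappa_b n/\log n$, and no further.

Lastly, we show that the third slot is what makes this length exponential. With two slots it is $O(p^{-2})$.

Several ideas are borrowed. Exposing peers in rank order is the diagonal exposure of [5], and the two-slot bound adapts their merging of arcs. Annihilating discrepancies is a standard coupling method [10]. Counting graphs by types is standard in large deviations for sparse graphs [11], and the overall plan follows Freidlin and Wentzell [12].

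**Roadmap.** Section 2 sets up the model and Section 3 states the results. Section 4 shows how the state can be modified and forgotten, and Section 5 constructs $\kappa_b$. Section 6 proves the theorems. Section 7 returns to BitTorrent, and Section 8 lists what remains open.

## 2 Model

Peers are labelled $1,2,\dots$, with $1$ the best. Each pair is *acceptable* independently with probability $p$, and each peer has $b\ge2$ slots. A configuration is a graph of acceptable pairs with degrees at most $b$. It is *stable* if there is no acceptable unmatched pair in which each peer has a free slot or a mate worse than the other peer. The first $t$ peers have a unique stable configuration $H_t$ [1]. Its connected components are the *clusters*. For a network of $n$ peers, $d=p(n-1)$.

Write $q=1-p$ and $N=\lceil1/p\rceil$. Estimates are for $p$ small enough in terms of $b$ and the other fixed parameters. In particular, $1\le pN\le2$ and $q^N\ge1/3$. They are uniform in the times and in the past configuration. The letter $c$ denotes positive constants that depend only on the fixed parameters.

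### 2.1 The arrival process

Let $\eta_t(v)$ be the number of free slots of $v$ in $H_t$. We call $\eta_t$ the *state* and $Q_t=\{v\le t:\eta_t(v)>0\}$ the *queue*, and put $X_t=\sum_v\eta_t(v)$. The *weight* of a cluster is its number of queue peers. When $b$ is even, every cluster has an even number of free slots.

To obtain $H_{t+1}$, let peer $t+1$ scan $Q_t$ from best to worst, taking every acceptable peer until it has $b$ mates. This rule gives the stable configuration. Indeed, if an acceptable pair $i<j$ stays unmatched, then either $i$ has $b$ mates better than $j$, or $j$ has $b$ mates better than $i$.

A *continuation* of $H_t$ is a finite sequence of further arrivals together with the graph $F$ of collaborations they create. Any $F$ that respects the free slots can occur, and
$$\mathbb P(F\mid H_t)=p^{|F|}q^{R(F)}.\tag{1}$$
Here $|F|$ counts edges, and $R(F)$ counts the pairs that are scanned but not matched.

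If $|Q_t|\le aN$ and $m$ pairs of queue peers are given, then
$$\mathbb P(\text{the mates of }t+1\text{ in }H_{t+1}\text{ form one of these pairs}\mid H_t)\ge3^{-a}m/N^2.\tag{2}$$

For $s\le t$, let $D(s,t)$ be the set of peers of $Q_t$ that are connected to $[1,s]$ in $H_t$. The *break* $\mathrm{Br}(s,t)$ is the event $D(s,t)=\emptyset$. It means that all clusters meeting $[1,s]$ are complete by time $t$. It remains true if $s$ is decreased or $t$ is increased.

### 2.2 Tools

We use Chernoff bounds, including for successive trials whose conditional success probabilities are bounded until a stopping time. We also use two published results.

* **Bounded differences [9].** Suppose a function of $N$ independent variables changes by at most $a$ when one variable changes. Then it exceeds its mean by $x$ with probability at most $e^{-2x^2/(a^2N)}$.
* **Enumeration [7, 8].** Prescribe degrees $d_v\le b$ with sum $2m$. The number of simple graphs with these degrees is at most $(2m-1)!!/\prod d_v!$. For bipartite graphs with degree sum $m$ on each side, it is at most $m!/\prod d_v!$. For large $m$, both bounds are attained up to a factor that depends only on $b$.

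## 3 Main results

**Theorem 1.** *For every $b\ge3$ there is $\kappa_b\in(0,\infty)$ such that the following hold for every $\varepsilon>0$.*

*(i) There is $C=C(b,\varepsilon)$ with this property. If $I\subseteq[1,n]$ is an interval of at most $e^{(\kappa_b-\varepsilon)/p}$ ranks, then all but $C/p+p^{1/3}|I|$ peers of $I$ lie in one cluster of $H_n$, with probability tending to $1$ as $p\to0$, uniformly in $n$ and $I$.*

*(ii) For $p$ small enough, and for all $n$, $v$ and $x\ge1$, the cluster of $v$ contains a peer beyond $v+xe^{(\kappa_b+\varepsilon)/p}$ with probability at most $2e^{-x}$.*

**Corollary (Sharp threshold).** *Fix $b\ge3$ and $\varepsilon>0$, and let $n\to\infty$ with $p\to0$. With high probability, the size of the largest cluster is:*

* *at least $(1-C_b/d)n$ if $d$ is fixed, where $C_b$ depends only on $b$;*
* *$n-o(n)$ if $d\to\infty$ and $p\le(\kappa_b-\varepsilon)/\log n$;*
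* *at most $n^{1-c}$, for some $c=c(b,\varepsilon)>0$, if $p\ge(\kappa_b+\varepsilon)/\log n$;*
* *$n^{\kappa_b/\lambda+o(1)}$ if $p\sim\lambda/\log n$ with $\lambda>\kappa_b$.*

The lower bounds follow from (i), with $I$ as long as allowed. The upper bounds follow from (ii), with $x=2\log n$ and a union bound over the best peer of the cluster.

**Theorem 2 (Two slots).** *Let $b=2$. There is $C$ such that, for each fixed $x\ge1$, the cluster of $v$ contains a peer beyond $v+x/p^2$ with probability at most $C/x+o(1)$ as $p\to0$, uniformly in $n$ and $v$. In particular, if $p\to0$ and $np^2\to\infty$, then with high probability all clusters have $o(n)$ peers.*

The proof of Theorem 1 has two main steps. We first show that breaks occur at rate $e^{-(\kappa_b+o(1))/p}$, whatever the distant past. We then show that if the leading cluster merely becomes thin, a cheap modification produces a true break. So it cannot become thin much more often than breaks occur.

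## 4 Modifying and forgetting the state

### 4.1 Queue size and local modifications

**Lemma 1.** *There is $A_1>0$ such that, for $s\le t$,*
$$\mathbb E[e^{X_t/b}\mid H_s]\le2^{s-t}e^{X_s/b}+e^{A_1N}.$$

**Proof:** We have $X_{t+1}-X_t=b-2\min(b,\xi)$, where $\xi\sim\mathrm{Bin}(|Q_t|,p)$ and $|Q_t|\ge X_t/b$. For a large constant $a$, the condition $X_t\ge aN$ gives $\mathbb P(\xi<b)\le1/25$. Then $e^{X/b}$ is multiplied on average by at most $e^{-1}+e/25<1/2$. If $X_t<aN$, then $e^{X_{t+1}/b}\le e^{aN/b+1}$. Iterating gives the result. $\square$

**Lemma 2 (Closing and recreating).** *Fix $a,\delta>0$ and suppose $X_t\le aN$. Let $Z\subseteq Q_t$ and $x_1,\dots,x_r\in\{1,\dots,b\}$, with $|Z|,r\le\delta N$. If $b$ is even, suppose that $\sum_Z\eta_t$ and $\sum x_i$ are even. There is $k\le5b\delta N$ such that, with conditional probability at least $e^{-\omega_a(\delta)N}$, the next $k$ arrivals form two groups with these properties in $H_{t+k}$:*

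* *the first group has mates only in itself and in $Z$, and both this group and $Z$ are saturated;*
* *the second group has mates only in itself, and its unsaturated peers have $x_1,\dots,x_r$ free slots.*

*Here $\omega_a(\delta)$ is finite and tends to $0$ with $\delta$.*

**Proof:** Put $h=\lceil2b\delta N\rceil$ and $z=\sum_Z\eta_t\le h/2$. Choose group sizes $k_1,k_2\in\{h,h+1\}$ so that $bk_1-z$ and $bk_2-\sum x_i$ are even.

Fill the slots of $Z$ with distinct peers of the first group. This can be done in at least $(h/2b)^z$ ways. It remains to choose, inside each group, a simple graph with prescribed degrees and $m\ge h/2$ edges. By the enumeration result there are at least $(ch)^m$ choices, where $c$ depends only on $b$.

We thus get at least $(ch)^{|F|}$ suitable continuations, all with the same number $|F|\le bk$ of edges. Each has $R(F)\le k(aN+k)$. By (1), their total probability is at least
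$$\min(1,c\delta)^{bk}\,3^{-k(a+5b\delta)}.$$
As $k\le5b\delta N$, this has the required form. $\square$

**Choice of constants.** By Lemma 1, there is $a$ with $\mathbb P(X_t\le aN)\ge1/2$ for all $t$. Apply Lemma 2 with $\delta=a$, $Z=Q_t$ and $r=0$. It gives an integer $K_0$ and a constant $M>2$ such that
$$\mathbb P(\mathrm{Br}(t,t+K_0N))\ge e^{-(M-2)N}\quad\text{for all }t.\tag{3}$$
From now on, $A=2b(A_1+M+2)$. Lemma 1 and Markov's inequality give, for $s\le t$,
$$\mathbb P(X_t>AN/2)\le e^{-(M+1)N},\qquad \mathbb P(X_t>AN\mid H_s)\le e^{-(M+1)N}\ \text{ if }X_s\le AN/2.\tag{4}$$
Put $\omega(\delta)=\max(\omega_A(\delta),4bA\delta)$, which tends to $0$ with $\delta$.

**Lemma 3 (Reordering).** *Suppose $X_t\le AN$. Move at most $\delta N$ peers to the end of the queue, keeping their free slots. The probability of any continuation, of any length, changes by a factor at most $e^{\omega(\delta)N}$.*

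**Proof:** Let $Z$ be the set of moved peers, and fix $F$. An arrival $j$ scans $v$ exactly when $v$ is still in the queue and $j$ has fewer than $b$ mates ahead of $v$. This can depend on the order only if $v\in Q_t$ and $j$ has a mate $u\in Q_t$, with $u\in Z$ or $v\in Z$.

There are at most $b|Z|X_t$ pairs $(v,j)$ of the first kind and $|Z|X_t$ of the second. So $R(F)$ changes by at most $2bA\delta N^2$. Conclude by (1) and $q^N\ge1/3$. $\square$

Let $f_K(\eta)=\mathbb P(\mathrm{Br}(t,t+KN)\mid\eta_t=\eta)$. The break is determined by the state and the continuation, so $f_K$ depends only on the ordered list of nonzero entries of $\eta$.

**Lemma 4.** *Let $\delta\le1/(5b)$. Let $\eta,\eta'$ be states whose totals are at most $AN$, and even if $b$ is even. If $\|\eta-\eta'\|_1\le\delta N/2$, then*
$$f_{K+1}(\eta')\ge e^{-2\omega(\delta)N}f_K(\eta).$$

**Proof:** Let $Y$ be the set where the states differ. If $b$ is even and the sum of $\eta$ outside $Y$ is odd, add to $Y$ one peer with an odd value. For even $b$, both states now have even sums on $Y$.

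Start from $\eta'$. Use Lemma 2 to close its queue peers in $Y$ and to recreate the nonzero values of $\eta$ on $Y$. This takes at most $N$ arrivals. The result is $\eta$ with the peers of $Y$ moved to the end, so Lemma 3 applies. A break for this later starting time implies one for the original time. $\square$

### 4.2 Loss of memory

For a time $s$, let $\eta^0_t$, $t\ge s$, be the state of the system with the same acceptance graph but with peers $1,\dots,s$ deleted. We set it to zero on these peers. It is a shifted copy of the original process and is independent of $H_s$.

**Lemma 5.** *For every $\delta>0$, the following holds for each sufficiently large fixed integer $L$. If $X_s\le AN/2$, then with conditional probability at least $1-e^{-MN}$, the states $\eta_{s+LN}$ and $\eta^0_{s+LN}$ have totals at most $AN$ and are within $\ell^1$ distance $\delta N$.*

**Proof:** **The distance never increases.** Process the acceptable pairs one at a time, in the order of the arrival rule. A pair used by both systems, or by neither, leaves the distance $\Delta$ unchanged. If only one system uses it, one of its ends is saturated in the other system. The discrepancy at that end drops by one, and at the other end it grows by at most one. This argument applies to any two initial states.

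**The distance decreases on average.** Consider a round of $N$ arrivals that starts with both totals at most $AN$ and with $\Delta>\delta N$. Let $\Gamma$ be the graph of new acceptable pairs, on the arrivals of the round and the two queues. Both systems evolve separately on each component of $\Gamma$, and no component increases $\Delta$.

At least $\delta N/(2b)$ peers have discrepancies of the same sign. Call *rich* the system where they have more free slots, and *poor* the other. Take two of them, $v_1$ and $v_2$, with $a_1$ and $a_2$ free slots in the poor system. Consider the tree made of:

* a path $v_1u_1u_2v_2$;
* $a_i$ leaves attached to each $v_i$;
* $b-1$ leaves attached to each $u_i$.

All its vertices except $v_1,v_2$ are arrivals of the round, and $u_1,u_2$ come after the leaves.

Suppose this tree is a component of $\Gamma$. Both systems use all the leaf edges. The rich one also uses $v_1u_1$ and $v_2u_2$, while the poor one uses $u_1u_2$. Both saturate $u_1$ and $u_2$, so $\Delta$ drops by two.

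If the tree has $m\le4b$ arrivals, it has $m+1$ edges and at least $cN^m$ placements. Each placement is a component with probability at least $p^{m+1}q^{(m+2)(2A+1)N}$. Summing over the pairs $\{v_1,v_2\}$, the expected decrease of $\Delta$ is at least $2\gamma N$, for some $\gamma=\gamma(\delta)>0$.

**Concentration.** Changing the acceptance list of one arrival changes each state by at most $3b$ just after that arrival. By the first step, the same bound holds at the end of the round. So $\Delta$ changes by at most $6b$. By bounded differences, the round decreases $\Delta$ by at least $\gamma N$, except with probability $e^{-cN}$.

At most $A/\gamma$ rounds can produce such a decrease. With (4), the conclusion therefore fails with probability at most
$$2(L+1)e^{-(M+1)N}+2^Le^{-c(L-A/\gamma)N}.$$
Here $c$ does not depend on $L$, so the bound is at most $e^{-MN}$ when $L$ is large. $\square$

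## 5 Existence of the break exponent

For positive integers $L$ and $K$, put $u_p(L,K)=\mathbb P(\mathrm{Br}(LN,(L+K)N))$. The next lemma compares different values of $p$.

**Lemma 6.** *For $L\ge2$,*
$$\liminf_{p\to0}\frac1N\log u_p(L-1,K+1)\ \ge\ \limsup_{p\to0}\frac1N\log u_p(L,K).$$

**Proof:** Fix $\gamma>0$. Implicit constants may depend on $b,\gamma,L,K$. Let $n_0=(L+K)N$.

A *witness* is a pair $(F,S)$ in which $F$ is a graph on $[1,n_0]$ with degrees at most $b$, and $S\supseteq[1,LN]$ is a union of $b$-regular components of $F$. Its *mass* is $p^{|F|}q^{R(F)}$. The total mass of witnesses is at least $u_p(L,K)$.

**Profiles.** Cut $[1,n_0]$ into $O(1)$ blocks of length at most $\gamma N$, one of which ends at $LN$. The *label* of a peer records its block and whether it lies in $S$. Its *type* records its label and its number of mates of each label. The *profile* $\nu$ gives the number $\nu_\theta$ of peers of each type $\theta$. There are $N^{O(1)}$ profiles. Fix one of largest total mass.

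The profile determines the number $m_{\alpha\beta}$ of edges between labels $\alpha$ and $\beta$, and the total number $m$ of edges. Let $d_{\theta\beta}$ be the number of mates of label $\beta$ in type $\theta$. Choosing first the types and then the edges, the number of witnesses with profile $\nu$ is at most
$$W(\nu)=\frac{\prod_{\text{blocks }B}|B|!}{\prod_\theta\nu_\theta!}\cdot\frac{\prod_{\alpha<\beta}m_{\alpha\beta}!\ \prod_\alpha(2m_{\alpha\alpha}-1)!!}{\prod_{\theta,\beta}(d_{\theta\beta}!)^{\nu_\theta}}.$$

Let $r_i$ be the worst mate of $i$ if $i$ is saturated, and $\infty$ otherwise. Then $R(F)$ counts the non-adjacent pairs $\{i,j\}$ with $j<r_i$ and $i<r_j$.

Let $R^*(\nu)$ be half the number of ordered pairs $(i,j)$, with $i=j$ allowed, such that the block of $j$ strictly precedes that of $r_i$, and the block of $i$ strictly precedes that of $r_j$. We place $\infty$ after all blocks. Then $R^*$ is a quadratic form in $\nu$, and
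$$|R(F)-R^*(\nu)|\le\gamma Nn_0+bn_0\le2\gamma Nn_0.$$
Since $q\le e^{-1/N}$ and $m\log(pN)=O(1)$, we obtain
$$\log u_p(L,K)\le\log W(\nu)-m\log N-R^*(\nu)/N+2\gamma n_0+O(\log N).\tag{5}$$

**Scaling up.** Keep $p$ fixed and let $p'\to0$. Put $N'=\lceil1/p'\rceil$ and $k=\lfloor N'/N\rfloor$, so that $kp'\to1/N$. Multiply all block lengths by $k$, and consider the pairs $(F,S)$ on $[1,kn_0]$ with profile $k\nu$.

Apply the enumeration result to each pair of labels with $m_{\alpha\beta}>0$. For large $k$, it gives at least $cW(k\nu)$ such pairs. By Stirling's formula,
$$\log W(k\nu)=k\log W(\nu)+km\log k+O(k\log N).$$
Each pair has $R(F)\le k^2(R^*(\nu)+2\gamma Nn_0)$. Let $w'$ be their total mass at parameter $p'$. Comparison with (5) yields
$$\liminf_{p'\to0}\frac{\log w'}{N'}\ge\frac{\log u_p(L,K)}N-4\gamma(L+K)-O\Big(\frac{\log N}N\Big).\tag{6}$$

**From mass to probability.** At parameter $p'$, let $\Sigma$ count the sets $S$ such that $(H_{kn_0},S)$ has profile $k\nu$. Then $\mathbb E\Sigma=w'$. The event $\Sigma>0$ implies $\mathrm{Br}(kLN,kn_0)$, and hence $\mathrm{Br}((L-1)N',(L+K)N')$ for large $k$.

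We have $\Sigma\le2^J$, where $J$ is the number of $b$-regular clusters. Each of them contains a cycle. So for any $g$ we have $J\le kn_0/g+J_g$, where $J_g$ is the largest number of disjoint cycles of length at most $g$ in the acceptance graph on $[1,kn_0]$.

The expected number $\mu_g$ of these short cycles stays bounded as $p'\to0$. Summing over families of disjoint cycles gives $\mathbb E z^{J_g}\le e^{z\mu_g}$ for $z\ge1$. Since $g$ is arbitrary, $\mathbb E\,2^{aJ}=e^{o(N')}$ for each fixed $a>1$. By Hölder's inequality,
$$w'\le u_{p'}(L-1,K+1)^{1-1/a}\,e^{o(N')}.$$
Combine this with (6). Let $a\to\infty$, then $p\to0$, then $\gamma\to0$. $\square$

Define
$$\underline\kappa(L)=\inf_K\liminf_{p\to0}\frac{-\log u_p(L,K)}N,\qquad\overline\kappa(L)=\inf_K\limsup_{p\to0}\frac{-\log u_p(L,K)}N.$$
Lemma 6 and (3) give
$$0\le\underline\kappa(1)\le\overline\kappa(1)\le\underline\kappa(2)\le\overline\kappa(2)\le\dots\le M-2.$$
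We define $\kappa=\kappa_b$ as the common limit. It also governs breaks arbitrarily far down the ranking.

**Lemma 7.** *Let $0<\varepsilon<1$.*

*(a) There is $K$ such that $\mathbb P(\mathrm{Br}(s,s+KN)\mid H_s)\ge e^{-(\kappa+\varepsilon)N}$ whenever $X_s\le AN/2$.*

*(b) There is $L$ such that, for each fixed $K$ and all $s\ge LN$, $\mathbb P(\mathrm{Br}(s,s+KN))\le e^{-(\kappa-\varepsilon)N}$.*

**Proof:** Choose $\delta\le1/(5b)$ with $2\omega(\delta)\le\varepsilon/4$. Choose $L$ large enough for Lemma 5 with $\delta/2$, and such that $\underline\kappa(L)\ge\kappa-\varepsilon/4$.

(a) Since $\overline\kappa(L)\le\kappa$, some $K'$ satisfies $u_p(L,K')\ge e^{-(\kappa+\varepsilon/4)N}$. Lemmas 4 and 5 give
$$\mathbb E[f_{K'+1}(\eta_{s+LN})\mid H_s]\ge e^{-\varepsilon N/4}\big(u_p(L,K')-e^{-MN}\big)\ge e^{-(\kappa+\varepsilon)N}.$$
Take $K=L+K'+1$.

(b) Start the coupling at time $s-LN$, and exchange the roles of the two systems in Lemma 4. With (4), this gives
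$$\mathbb Ef_K(\eta_s)\le e^{\varepsilon N/4}u_p(L,K+1)+2e^{-MN}.$$
By the choice of $L$, we have $u_p(L,K+1)\le e^{-(\kappa-\varepsilon/2)N}$. $\square$

## 6 Clustering on random acceptance graphs

### 6.1 Three slots make breaks exponentially rare

Let $Y\subseteq Q_t$ and let $T\ge1$ be a fixed integer. Each peer of $Y$ is unacceptable to all of the next $TN$ arrivals with probability at least $3^{-T}$, independently of the others. Hence
$$\mathbb P\big(|Y\cap Q_{t+TN}|<4^{-T}|Y|\ \big|\ H_t\big)\le e^{-c|Y|}.\tag{7}$$

**Lemma 8 (Merging).** *Fix $\delta>0$. Given $H_t$, let $Y\subseteq Q_t$ and $B\subseteq[1,t]$. The conditional probability that both of the following hold is at most $2e^{-c|Y|}$:*

* *throughout $[t,t+N]$, we have $X\le AN$ and at least $\delta N$ queue peers are connected to $B$;*
* *no peer of $Y$ is connected to $B$ in $H_{t+N}$.*

**Proof:** By (7), a quarter of $Y$ stays in the queue, except with probability $e^{-c|Y|}$. As long as this and the first condition hold, and $Y$ is not connected to $B$, each arrival connects them with probability at least $c|Y|/N$, by (2). There are $N$ arrivals. $\square$

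List the collaborations in order of creation, and call one *closing* if its ends were already connected. The other collaborations form a forest. Call an arrival *redundant* if it takes two mates in the same cluster. Only redundant arrivals create closing edges, and each creates at most $b$. If $X_t\le AN$, a union bound over pairs gives
$$\mathbb P(t+1\text{ takes two mates in one cluster of weight}\le w\mid H_t)\le2Aw/N.\tag{8}$$

**Lemma 9.** *If $b\ge3$, then $\kappa_b>0$.*

**Proof:** Put $T=\lceil6A\rceil$ and $\alpha=1/(16bA)$. Fix $K$. We bound all failures on the event that $X\le AN$ during the first $(K+1)(T+1)N$ arrivals. By (4), this event fails with probability at most $e^{-MN}$.

**Heavy clusters keep appearing.** Any $TN$ consecutive arrivals create at least $(bT-A)N/2$ edges. These edges involve at most $(T+A)N$ peers. Since $b\ge3$, at least $(T-3A)N/2\ge TN/4$ of them are closing. So at least $TN/(4b)$ of the arrivals are redundant.

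While all weights are at most $\alpha N$, an arrival is redundant with probability at most $1/(8b)$, by (8). So, except with probability $e^{-cN}$, some cluster has weight above $\alpha N$ at some time in this period.

**They join the past.** Suppose $|D(N,t)|\ge\alpha N/4$ at a stopping time $t$. Each of the following steps fails with probability at most $e^{-cN}$.

1. By (7), $|D(N,\cdot)|\ge4^{-T-2}\alpha N$ throughout $[t,t+(T+1)N]$.
2. At a first time $t'\in[t,t+TN]$, some cluster has a set $Y$ of more than $\alpha N$ queue peers.
3. By Lemma 8, this cluster is connected to $[1,N]$ at time $t'+N$.
4. By (7), a quarter of $Y$ is then still in the queue.

So $|D(N,t'+N)|\ge\alpha N/4$, and the hypothesis is restored at least $N$ arrivals later.

To start, the first $N$ peers span at most $N$ acceptable pairs, except with probability $e^{-cN}$. Then $X_N\ge N$, so $|D(N,N)|\ge N/b\ge\alpha N/4$. After $K$ iterations we get
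$$u_p(1,K)\le(4K+1)e^{-cN}+e^{-MN},$$
with $c$ independent of $K$. Thus $\kappa\ge\underline\kappa(1)>0$. $\square$

### 6.2 The leading cluster

Fix $0<\delta\le1/(10b)$ and $s\ge1$. Let $\tau(s)$ be the first time $t\ge s$ at which some cluster meeting $[1,s]$ contains all but at most $\delta N$ peers of $D(s,t)$. Choose such a cluster by a fixed rule, and call it the *leader* $\mathcal C(s)$.

**Lemma 10.** *There is $K=K(\delta)$ such that $\mathbb P(\tau(s)>s+KN)\le e^{-MN}$.*

**Proof:** Before $\tau(s)$, at least $\delta^2N^2/2$ pairs of $D(s,t)$ lie in different clusters. While $X\le AN$, each arrival joins such a pair with probability at least $3^{-A}\delta^2/2$, by (2). Each joining reduces the number of clusters meeting $Q_s$. This number never increases and starts at no more than $AN$, so there are at most $AN$ joinings. For large $K$, the Chernoff bound and (4) give the claim. $\square$

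Say that the leader *fades* at the first time $\sigma(s)\ge\tau(s)$ at which the cluster containing $\mathcal C(s)$ has weight at most $\delta N$. This need not cause a break. The leader may recover, or another old cluster may grow and take over. Still, the two events have comparable probabilities on the exponential scale.

**Lemma 11.** *For each fixed $K$,*
$$\mathbb P(\sigma(s)\le s+KN)\le e^{(3\omega(\delta)+\delta)N}\,\mathbb P(\mathrm{Br}(s,s+(K+1)N))+e^{-MN}.$$

**Proof:** Write $\tau$ and $\sigma$ for the two times. By (4), we may discard the event that $X$ exceeds $AN$ on $[s,s+KN]$. Condition on $H_\tau$, with $X_\tau\le AN$.

Consider the continuations that end exactly at $\sigma\le s+KN$, with $X_\sigma\le AN$. None of them extends another. Let $\pi$ be their total conditional probability.

For such a continuation $F$, let $Z(F)$ be the set of peers of $D(s,\tau)$ that are not connected to the leader at time $\sigma$. It is a subset of $D(s,\tau)\setminus\mathcal C(s)$, which has at most $\delta N$ elements. So some value $Z$ carries probability at least $2^{-\delta N}\pi$. This set consists of the queue peers of a union of clusters of $H_\tau$, so it meets the parity condition of Lemma 2.

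From $H_\tau$, we now produce a break in three steps.

1. Use Lemma 2 to close $Z$ and to create copies of its peers, with the same free slots. The copies are not connected to any peer of $[1,\tau]$.
2. Run any continuation $F$ with $Z(F)=Z$, with the copies in place of $Z$. These events are disjoint. By Lemma 3, their total probability is at least $e^{-\omega(\delta)N}2^{-\delta N}\pi$.
3. Use Lemma 2 to close the queue peers of the leader's cluster.

In the original $H_\sigma$, the leader's cluster contains no peer of $Z$. So step 2 reproduces this cluster exactly. Its weight is at most $\delta N$ and the total number of free slots is $X_\sigma$, so step 3 is allowed.

Every cluster of $H_\tau$ meeting $[1,s]$ was already complete, or is closed in step 1, or joins the leader in step 2. A break has therefore occurred after step 3. Steps 1 and 3 add at most $10b\delta N\le N$ arrivals.

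The conditional probability of $\mathrm{Br}(s,s+(K+1)N)$ is thus at least $e^{-(3\omega(\delta)+\delta)N}\pi$. Averaging over $H_\tau$ ends the proof. $\square$

### Proof of Theorem 1

We know that $0<\kappa\le M-2$. We may assume $\varepsilon<\min(1,\kappa)$.

**Part (i): the leaders form one cluster.** Choose $\delta\le1/(10b)$ with $3\omega(\delta)+\delta\le\varepsilon/4$. Take $K$ from Lemma 10, and $L$ from Lemma 7(b) with $\varepsilon/4$. Write $I=(v,v+\ell]$ and $s_i=v+LN+iKN$. We may assume $\ell>(L+K+1)N$, as otherwise the term $C/p$ covers all of $I$.

Let $\mathcal G$ be the event that $X\le AN$ on $[v,v+\ell]$ and that
$$\tau(s_i)\le s_{i+1}\quad\text{and}\quad\sigma(s_i)>s_{i+2}\qquad(0\le i\le\ell).$$
By (4) and Lemmas 7(b), 10 and 11, its complement has probability $O(\ell e^{-(\kappa-\varepsilon/2)N})=o(1)$.

Suppose $\mathcal G$ holds. At time $\tau(s_{i+1})$, the cluster containing $\mathcal C(s_i)$ meets $[1,s_{i+1}]$ and has weight above $\delta N$. It must therefore be $\mathcal C(s_{i+1})$. By induction, the cluster $B_t$ of $H_t$ that contains $\mathcal C(s_0)$ has weight above $\delta N$ for all $s_1\le t\le v+\ell$.

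**Part (i): this cluster contains almost all of $I$.** Let $U=I\setminus B_{v+\ell}$. In $H_{v+\ell}$, every edge leaving $U$ goes to $[1,v]$. On $\mathcal G$ there are at most $AN$ such edges, and $U$ has at most $AN$ free slots. So $U$ spans at least $b|U|/2-AN$ edges, of which at least $|U|/2-AN$ are closing. It follows that
$$|U|\le2AN+2b\cdot\#\{\text{redundant arrivals in }U\}.\tag{9}$$

Let $s_1\le t\le v+\ell-N$. We bound the probability that $\mathcal G$ holds and that $t+1$ is a redundant arrival in $U$.

* Clusters of weight at most $\sqrt N$ contribute at most $2A/\sqrt N$, by (8).
* There are at most $A\sqrt N$ heavier clusters. If $t+1$ joins one and lies in $U$, that cluster is not connected to $B_t$ at time $t+N$. By Lemma 8, these clusters contribute at most $2A\sqrt Ne^{-c\sqrt N}$.

The total is $O(p^{1/2})$. By Markov's inequality, these arrivals contribute at most $p^{1/3}\ell$ to (9), except with probability $o(1)$. At most $(L+K+1)N$ other arrivals lie in $I$. Since $H_{v+\ell}\subseteq H_n$, this proves (i).

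**Part (ii).** Put $\rho=e^{-(\kappa+\varepsilon/2)N}$, and take $K$ from Lemma 7(a) with $\varepsilon/2$. Let $t_i=v+iKN$, $V_i=e^{X_{t_i}/b}$ and $\Lambda=e^{A_1N}$. Let $E_i$ be the event that $\mathrm{Br}(t_j,t_{j+1})$ fails for all $j<i$, and put
$$\Phi_i=\mathbf 1_{E_i}\,(V_i+2\Lambda/\rho).$$
We bound $\mathbb E[\Phi_{i+1}\mid H_{t_i}]$ on $E_i$.

* If $X_{t_i}\le AN/2$, Lemmas 1 and 7(a) give the bound $V_i/2+\Lambda+(1-\rho)2\Lambda/\rho$.
* Otherwise $V_i\ge8\Lambda$, and Lemma 1 gives the bound $V_i/2+\Lambda+2\Lambda/\rho$.

Both bounds are at most $\frac34V_i+(1-\rho/2)2\Lambda/\rho\le(1-\rho/2)\Phi_i$. Since $\mathbb E\Phi_0\le4\Lambda/\rho$, we get $\mathbb P(E_i)\le2e^{-\rho i/2}$.

Take $i=\lceil2x/\rho\rceil$. Outside $E_i$, the cluster of $v$ never extends beyond $v+iKN\le v+xe^{(\kappa+\varepsilon)/p}$. $\square$

### Proof of Theorem 2

With two slots, every cluster that meets the queue is a path. Let $Y_t$ be the number of these paths that meet $[1,v]$. It does not increase for $t\ge v$. Suppose $X_t\le AN$.

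* If $Y_t\ge2$, it decreases with probability at least $cY_t^2/N^2$, by (2).
* If $Y_t=1$ and the path has two ends, it is closed with probability at least $c/N^2$.
* If $Y_t=1$ and the path is a single peer, it gains a mate with probability at least $c/N$. This case does not recur.

Since $\sum y^{-2}<\infty$, the expected time until $Y=0$ or $X>AN$ is $O(N^2)$. By (4), the second event occurs within $x/p^2$ arrivals with probability $o(1)$. Markov's inequality gives the first claim.

If $np^2\to\infty$, then for each $\varepsilon>0$ the expected number of peers whose cluster extends $\varepsilon n$ ranks beyond them is $o(n)$. A cluster of size $3\varepsilon n$ would contain at least $\varepsilon n$ such peers. $\square$

## 7 Application to BitTorrent

In [1], a default BitTorrent client has three Tit-for-Tat slots and one generous slot. Within that model, our results support the choice of three slots when each peer knows a small part of the swarm. For large fixed $d$, the Tit-for-Tat links alone connect all but a fraction $O(1/d)$ of the peers. The constants in the proof are too weak to certify the value $d=20$ used in [1].

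The results also limit the benefit of learning about more peers. A larger $d$ brings mates closer in rank [3], which makes exchanges fairer. But if $d=o(n)$ and $d\ge(\kappa_b+\varepsilon)n/\log n$, no cluster holds a positive fraction of the swarm. Content then has to cross between clusters through other links, such as the generous ones. Replacing three slots by any larger fixed number changes only the constant in this threshold.

## 8 Conclusion

For fixed $b\ge3$ and $p\to0$, a single exponent $\kappa_b$ governs the length of clusters. It gives the threshold at which the giant cluster disappears, and the size of the largest cluster when $p\sim\lambda/\log n$ lies beyond it.

We have no closed form for $\kappa_b$ and have not determined its growth with $b$. The behaviour inside the critical window, and the case where $b$ grows with $n$, also remain open.
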